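# Removing the noise from posterior predictive evaluation: deterministic integration and polytope volume in subexponential time

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple Monte Carlo estimates of a predictive posterior density (PPD) can need a number of samples exponential in the latent dimension $d$. Deterministic methods with worst-case guarantees have also had exponential cost. We show that the noise can be removed at subexponential cost. For a Gaussian approximate posterior and a log-concave generalized linear model, we compute $\log \mathrm{PPD}$ to within $\varepsilon$, deterministically, in time $\exp(d^{3/4}\log^{O(1)}M)$. Here $M$ bounds $d$, $1/\varepsilon$, the number of test points and the magnitude of the data. For logistic regression with bounded predictive variances, the time is quasi-polynomial. As a consequence, the volume of any polytope in $\mathbb R^d$ with $m$ facets can be approximated deterministically to a factor $1\pm\varepsilon$ in time $\exp(d^{3/4}\log^{O(1)}(dm/\varepsilon))$, after polynomial-time preprocessing. To our knowledge this is the first deterministic subexponential algorithm for that problem.

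## 1 Introduction

Approximate posteriors are often judged by the density they assign to held-out data. For an approximation $q_{\mathcal D}$ and a test set $\mathcal D^*$, this is

$$\mathrm{PPD}=\int p(\mathcal D^*\mid z)\,q_{\mathcal D}(z)\,dz. \tag{1}$$

Agrawal and Domke [1] studied the estimator that averages $p(\mathcal D^*\mid z)$ over samples from $q_{\mathcal D}$. They traced its poor signal-to-noise ratio (SNR) to three factors: data mismatch, latent dimension and relative test size. Their remedy, a learned importance sampling proposal, helps in experiments but has no error guarantee.

As an example, take logistic regression with a Gaussian $q_{\mathcal D}$ and equally large training and test sets. Even without mismatch, the analysis in [1] predicts that a constant SNR takes $e^{\Omega(d)}$ samples. A grid has no noise, but it also has exponential size. Markov chain methods run in polynomial time [2, 11], but their answers are still random.

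This leaves two questions. Can a PPD be evaluated with no noise and a guaranteed error, without exponential cost? If so, what property of the model makes it possible?

The first question contains a classical one. Dyer, Frieze and Kannan [11] approximate the volume of a convex body in randomized polynomial time, while deterministic algorithms need exponentially many oracle queries [4, 12]. That lower bound does not apply to a polytope given by its inequalities. Still, the deterministic algorithms we know of need time $2^{\Omega(d)}$ for a constant-factor approximation, even with $O(d)$ facets.

Our first contribution (Section 2) is a deterministic quasi-polynomial algorithm for logistic regression when each test predictor has bounded variance under $q_{\mathcal D}$.

Our second and main contribution (Sections 3 and 4) removes the assumptions on variance and smoothness, at a cost of $\exp(\tilde O(d^{3/4}))$.

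Our final contribution (Section 5) is the same bound for polytope volumes and Gaussian orthant probabilities.

**Setting.** We take $q_{\mathcal D}$ to be Gaussian, and we assume that each of the $n$ test points depends on $z$ through one linear predictor. After an affine change of variables,

$$\mathrm{PPD}=\mathbb E_{z\sim\mathcal N(0,I_d)}\exp\Big(-\sum_{i=1}^n\varphi_i(a_i\cdot z)\Big). \tag{2}$$

Labels and offsets are absorbed into $\varphi_i$, and $|a_i|^2$ is the variance of the $i$th predictor under $q_{\mathcal D}$. Throughout, $M$ is a size parameter exceeding a large constant, $L=\log M$, and "poly" means $M^{O(1)}$. The letter $C$ denotes absolute constants, and $0<\varepsilon<1$.

## 2 Analysis with bounded predictive variance

The logistic loss is $\log(1+e^{-u})=\log(2\cosh(u/2))-u/2$, and its linear part only shifts the Gaussian. So the following result covers logistic regression with arbitrary features and labels.

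**Theorem 1.** *Let $\Phi(z)=\sum_{i=1}^m w_i\log\cosh(\alpha_i\cdot z+\beta_i)$, where $w_i\ge0$, $|\alpha_i|\le R$ and $R\ge1$. Suppose $d,m,R,w_i,1/\varepsilon\le M$. A deterministic algorithm computes $\log\mathbb E_{z\sim \mathcal N(0,I_d)}e^{-\Phi(z)}$ to within $\varepsilon$ in time $\exp(R^2L^C)$, up to a factor polynomial in the input length.*

The proof is in Appendix B. The algorithm runs the Langevin chain and divides its noise into $O(R^2L^3)$ short blocks. Each block is drawn from a small finite set that nearly matches the low-order Gaussian moments. We average over all choices.

To see why this works, view the trajectory as a function of one block. The nonlinearity of a data point is bounded by its curvature, and curvature contracts the chain. An energy estimate therefore bounds all derivatives of the trajectory, uniformly in time and in $m$. This makes every iterate close to a low-degree polynomial under Gaussian noise. The sum structure of $\Phi$ then lets us check, one step at a time, that the same polynomials remain accurate on the finite set.

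## 3 Analysis with arbitrary predictive variance

Theorem 1 is of no use when the likelihood is sharp on the scale of $q_{\mathcal D}$. A hard constraint corresponds to $R=\infty$. The main result covers sharp likelihoods too.

**Theorem 2.** *In (2), let each $\varphi_i:\mathbb R\to\mathbb R$ be convex, with one-sided derivatives satisfying $|\varphi_i'(u)|\le M(1+|u|)$. Suppose that $\varphi_i$ can be evaluated in time polynomial in $M$ and the number of bits, and that $d,n,|a_i|,1/\varepsilon\le M$. A deterministic algorithm computes $\log\mathrm{PPD}$ to within $\varepsilon$ in time*

$$\exp\big(d^{3/4}\log^C M\big).$$

The proof is in Appendix C. Of the three factors in [1], mismatch and test size enter the exponent only through $\log M$.

The idea is to write the integrand as a positive sum of pieces to which Theorem 1 applies. We replace each sharp factor by a smooth lower bound at a scale $\sigma$. The remainder depends on one linear predictor, so we can handle it by enumerating the values of that predictor. Three facts determine the cost.

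1. Almost all the mass lies in terms that fix only $\tilde O(\sigma d)$ predictors, even if many factors are nearly parallel.
2. Fixing another $\tilde O(\sigma d)$ coordinates makes each term $\sigma$-strongly log-concave.
3. Each resulting term satisfies Theorem 1 with $R^2=\sigma^{-3}$.

Balancing $\sigma d$ against $\sigma^{-3}$ gives $\sigma\approx d^{-1/4}$. All terms are positive, so relative errors are not amplified when we add them.

## 4 Evaluation by smoothing and slicing

Appendix C reduces Theorem 2 to integrating functions of the form

$$F(x)=\exp\Big(-Q(x)-\sum_{i=1}^m|\ell_i(x)|\Big),\qquad \ell_i(x)=a_i\cdot x-b_i. \tag{3}$$

Here $Q$ is quadratic, $Q(0)=0$ and $M^{-1}I\preceq\nabla^2Q\preceq MI$. Also $d,m,1/\varepsilon,|\nabla Q(0)|,|a_i|,|b_i|\le M$. Write $Z=\int F$. We call $F$ *rounded* if the density $F/Z$ has mean of norm at most $1$ and covariance between $I/2$ and $2I$.

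**Parameters.** With the absolute constant $C_0$ from Fact (F2) in Appendix C, set

$$\varrho=\frac1{28C_0L},\qquad \sigma=\frac{\varrho}{4d^{1/4}},\qquad r=\lceil Cd^{3/4}L^2\rceil .$$

We also use a window $W=\mathrm{poly}$, a clock step $\eta=1/\mathrm{poly}$ with $\sigma/\eta$ an integer, and a grid width $h=1/\mathrm{poly}$. These three are chosen in that order, and before $r$.

**Pieces.** Let $\rho_s(u)=s\log(2\cosh(u/s))$ and $\rho_0(u)=|u|$. This function is convex in $u$ and increasing in $s$. A *piece* consists of an affine subspace $E$, a weight $w>0$, a set $S\subseteq[d]$, scales $s_i\ge0$ and a clock $\theta\in[0,\sigma]$. It represents the function

$$f=w\exp\Big(-Q_S-\sum_i\rho_{s_i}(\ell_i)\Big)\ \text{ on }E,\qquad Q_S(x)=Q(x)+\frac\sigma2\sum_{j\notin S}x_j^2 .$$

Its mass is $|f|=\int_Ef$. Let $P$ be the orthogonal projection onto the directions of $E$, and let $x_E$ minimize $Q_S$ on $E$.

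**Slicing.** Take orthonormal directions $e_1,\dots,e_k$ of $E$, with coordinates $y(x)=(e_l\cdot(x-x_E))_{l\le k}$, and a function $G:\mathbb R^k\to[0,1]$. The operation $\mathrm{Slice}(f,G)$ makes one piece for each $y\in h\mathbb Z^k$ with $|y|_\infty\le W$. That piece has subspace $\{x\in E:y(x)=y\}$ and weight $w\int_{y+[-h/2,h/2]^k}G$. Its other data are unchanged.

**Roots.** Let $f_S$ be the piece with $E=\mathbb R^d$, $w=1$, set $S$, zero scales and zero clock. Then

$$F=\sum_{S\subseteq[d]}G_Sf_S,\qquad G_S=\prod_{j\in S}\big(1-e^{-\sigma x_j^2/2}\big). \tag{4}$$

The *roots* are the pieces of $\mathrm{Slice}(f_S,G_S)$, taken along the coordinates in $S$, for all $|S|\le r$.

**Moves.** A piece with $\theta<\sigma$ can be split into children in two ways.

- $\mathrm{Pin}(i)$ is allowed if $Pa_i\ne0$. Its children are $\mathrm{Slice}(f,1)$ along $Pa_i$.
- $\mathrm{Advance}$ forms the piece $f'$ with $\theta'=\theta+\eta$ and $s_i'=\max(s_i,\theta'|Pa_i|)$. Put $G_i=\rho_{s_i'}(\ell_i)-\rho_{s_i}(\ell_i)$. The children are $f'$ and, for each $i$ with $s_i'>s_i$, the *remainder pieces* $\mathrm{Slice}(f',G_i)$ along $Pa_i$.

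Slicing can only decrease $|Pa_i|$. Hence every piece satisfies $s_i\ge\theta|Pa_i|$.

```
Value(f):
    if codim(E) > r:  return 0
    if θ = σ:         return the estimate of |f| from Theorem 1
    return the maximum over moves of the sum of Value(child)

Evaluate(F):  return the sum of Value(f) over all roots f
```

**Proposition 3.** *If $F$ is rounded, Evaluate returns $(1\pm C\varepsilon)Z$ in time $\exp(d^{3/4}L^C)$.*

The maximum is needed because the right move depends on conditional variances that the algorithm does not know. Every choice of moves gives a lower bound on $Z$, up to discretization error. So it is enough to prove that one good choice exists.

## 5 Applications

### 5.1 Regression and hierarchical models

Theorem 2 covers logistic, probit, quantile and Huber likelihoods. Given two Gaussian approximate posteriors, it ranks them correctly whenever their log PPDs differ by more than $2\varepsilon$. The prior enters (1) only through $q_{\mathcal D}$, so it need not be log-concave. In particular, the theorem applies to the hierarchical model of [1] with Gaussian variational inference.

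### 5.2 Volume of polytopes

**Corollary 4.** *Let $K\subset\mathbb R^d$ be a bounded full-dimensional polytope given by $m$ rational inequalities. Its volume can be approximated deterministically to a factor $1\pm\varepsilon$ in time $\exp(d^{3/4}\log^C(2dm/\varepsilon))$, plus a polynomial in the input length.*

*Proof.* The ellipsoid method finds, in deterministic polynomial time, an affine map after which $K$ contains the unit ball and lies in the ball of radius $2d^2$ [15, Section 4.6]. Write $K=\{x:a_i\cdot x\le1\ \forall i\}$, so that $|a_i|\le1$. Rounding the $a_i$ to $O(\log(dm/\varepsilon))$ bits changes the volume by a factor $1\pm\varepsilon$. Put $\nu=\varepsilon/(4d^4)$, $\Lambda=4d/\varepsilon$ and

$$J=\int\exp\Big(-\frac\nu2|x|^2-\Lambda\sum_i(a_i\cdot x-1)_+\Big)dx .$$

Restricting to $K$ gives $J\ge e^{-\varepsilon/2}\operatorname{vol}K$. Dropping the quadratic and keeping only the largest penalty gives

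$$J\le\operatorname{vol}K\int_0^\infty\Lambda e^{-\Lambda u}(1+u)^d\,du\le\frac{\Lambda}{\Lambda-d}\operatorname{vol}K .$$

After rescaling $x$, the integral $J$ is a known constant times an instance of (2) with $M=(dm/\varepsilon)^{O(1)}$. Apply Theorem 2 and rescale $\varepsilon$. ∎

### 5.3 Gaussian orthant probabilities

**Corollary 5.** *Let $Y\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^d$, with $M^{-1}I\preceq\Sigma\preceq MI$ and $d,|\mu|,1/\varepsilon\le M$. Then $\mathbb P(Y\ge0)$ can be approximated deterministically to a factor $1\pm\varepsilon$ in time $\exp(d^{3/4}L^C)$.*

*Proof.* Write $Y=\mu+Bz+g/\sqrt{2M}$, with $z,g$ independent standard Gaussians. Integrating out $g$ gives (2) with probit factors. ∎

## 6 Discussion

**Conclusions.** For log-concave generalized linear models, a PPD can be evaluated with no noise and arbitrary accuracy at a cost subexponential in the dimension. The algorithm uses the fact that the likelihood is a product of functions of linear predictors. The same structure lets polytopes escape the exponential oracle lower bound for volume.

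**Limitations.** We do not obtain deterministic polynomial time, and we do not claim that $3/4$ is optimal. The logarithmic factors are large, and randomized methods remain far faster. The results require a Gaussian $q_{\mathcal D}$ and do not cover normalizing flows.

**Related Works.** The closest results are deterministic volume algorithms that lose an exponential factor or treat special families, and pseudorandom generators with additive error. Appendix A discusses them and the sources of our techniques.

## A Related Works

Randomized algorithms for log-concave integration and sampling have improved steadily since [2, 11]; see [14, 24]. Exact polytope volume is #P-hard [10].

Among deterministic algorithms, Dadush and Vempala [8] obtain a factor $(1+\varepsilon)^d$ in time $(1/\varepsilon)^{O(d)}$ in the oracle model. Barvinok and Rudelson [5] obtain, in polynomial time, a factor exponential in the number of equations of a standard-form polyhedron. Accurate approximations are known for special families, such as restricted independent set polytopes [13] and truncated hypercubes [16].

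Pseudorandom generators for polytopes [17] estimate Gaussian measure with additive error. This does not give relative error for exponentially small integrals such as PPDs. Laplace expansions [20] need a concentration regime, and expectation propagation can be very inaccurate on polyhedra [7].

Replacing Gaussian noise by many small moment-matching increments is the idea of cubature on Wiener space [26]. It also underlies the generators of Kane [19] and Kelley and Meka [21], whose hybrid argument we follow. Splitting a likelihood factor into a lower bound and a rarely active remainder appears in Firefly Monte Carlo [27]. Simplifying a measure by revealing coordinates is central to localization schemes [6].

The new ingredients are the time-uniform derivative bound and its transfer to finite noise (Lemmas 7 and 9), and the adaptive decomposition that fixes few directions (Lemmas 13 and 14).

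## B Proof for Theorem 1

Let $U(z)=|z|^2/2+\Phi(z)$ and $\kappa=1+\sum_iw_i|\alpha_i|^2$. For a step size $t\le1/(2\kappa)$, define $z_0=0$ and

$$z_{j+1}=\Gamma_j(z_j),\qquad \Gamma_j(z)=z-t\nabla U(z)+\sqrt{2t}\,\xi_j,\qquad 0\le j<N. \tag{5}$$

Each $\Gamma_j$ is $1$-Lipschitz. Put $u_{ji}=\alpha_i\cdot z_j+\beta_i$.

A *block* is a set of at most $\tau/t$ consecutive steps. Fix the noise outside one block, and let $\xi\in\mathbb R^D$ be the noise inside it. Derivatives of $z_j$ and $u_{ji}$ are taken in $\xi$. Tensors carry the Hilbert–Schmidt norm, and $\gamma$ is the standard Gaussian law on $\mathbb R^D$.

**Lemma 6.** *Suppose $\|B_j\|_{\rm op}^2\le1-t$ and $y_{j+1}=(1-t)y_j-B_j^\top(B_jy_j+g_j)$. Then for every $J$,*

$$|y_J|^2+(1-t)\sum_{j<J}|B_jy_j|^2\le|y_0|^2+(1-t)\sum_{j<J}|g_j|^2 .$$

*Proof.* Expanding the square gives

$$|y_{j+1}|^2\le|y_j|^2+(1-t)\big(|B_jy_j+g_j|^2-2\langle B_jy_j,B_jy_j+g_j\rangle\big).$$

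The bracket equals $|g_j|^2-|B_jy_j|^2$. Sum over $j$. ∎

**Lemma 7.** *Let $f$ be some $u_{ji}$ or a coordinate of some $z_j$. For all $\xi$ and $l\ge1$, we have $|\nabla^lf(\xi)|\le l!\,\Delta^l$, where $\Delta=64R\sqrt\tau$.*

*Proof.* For real $u$ and complex $|\zeta|\le1/2$,

$$|\cosh(u+\zeta)|\ge\cos(\tfrac12)e^{-1/2}\cosh u\ge\tfrac12\cosh u .$$

Cauchy's estimate for $\tanh'=\cosh^{-2}$ therefore gives

$$|\tanh^{(p)}(u)|\le p!\,2^p\tanh'(u)\qquad(p\ge2). \tag{6}$$

Fix $\xi$. Let $\omega_{ji}=tw_i\tanh'(u_{ji})$, and let $B_j$ have rows $\sqrt{\omega_{ji}}\,\alpha_i^\top$. Then $\|B_j\|_{\rm op}^2\le t(\kappa-1)\le1-t$. For a unit tensor $v\in(\mathbb R^D)^{\otimes l}$, put $y_j=\nabla^lz_j[v]$. Define

$$A_l=\sup_v\ \max\Big\{\max_j|y_j|,\ \Big(\sum_j|B_jy_j|^2\Big)^{1/2}\Big\}.$$

In particular, $|\nabla^lu_{ji}|\le RA_l$.

For $l=1$, the sequence $y_j$ is a sum of responses to the impulses $\sqrt{2t}\,v_j$ in the block. By Lemma 6 with $g=0$, each impulse contributes at most $2\sqrt t\,|v_j|$ to either norm. Cauchy–Schwarz gives $A_1\le2\sqrt\tau$.

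For $l\ge2$, Faà di Bruno's formula shows that $y_j$ satisfies the recursion of Lemma 6, with $y_0=0$ and

$$g_{ji}=\sqrt{\omega_{ji}}\sum_{|\Pi|\ge2}\frac{\tanh^{(|\Pi|)}(u_{ji})}{\tanh'(u_{ji})}\Big\langle\bigotimes_{b\in\Pi}\nabla^{|b|}u_{ji},\,v\Big\rangle .$$

The sum is over set partitions $\Pi$ of $[l]$.

Fix $\Pi$ and one part $b_1\in\Pi$. View $v$ as a matrix whose rows are indexed by the tensor factors in $b_1$, and call its columns $v_c$. Cauchy–Schwarz in the other factors gives

$$\sum_{j,i}\omega_{ji}\Big\langle\bigotimes_b\nabla^{|b|}u_{ji},v\Big\rangle^2\le\prod_{b\ne b_1}(RA_{|b|})^2\sum_c\sum_{j,i}\omega_{ji}\langle\nabla^{|b_1|}u_{ji},v_c\rangle^2\le A_{|b_1|}^2\prod_{b\ne b_1}(RA_{|b|})^2 .$$

Lemma 6 bounds both norms in $A_l$ by $(\sum_j|g_j|^2)^{1/2}$. Using (6), the numbers $c_l=RA_l$ thus satisfy

$$c_l\le\sum_{|\Pi|\ge2}|\Pi|!\,2^{|\Pi|}\prod_{b\in\Pi}c_{|b|}.$$

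Let $Y_k=\sum_{l=1}^kc_l/(l!\,\Delta^l)$. Then $Y_1\le1/32$. The composition formula for exponential generating functions gives

$$Y_k\le\frac1{32}+\sum_{p\ge2}(2Y_{k-1})^p .$$

Since $1/32+1/56<1/16$, induction yields $Y_k\le1/16$ for all $k$. Hence $c_l\le l!\,\Delta^l$. This proves both claims, because $R\ge1$. ∎

**Lemma 8.** *For $k,D\ge2$, one can list in time $\exp((k\log (2D))^C)$ a finite multiset in $\mathbb R^D$ whose uniform law $\mu$ satisfies*

$$|\mathbb E_\mu p^2-\mathbb E_\gamma p^2|\le2^{-k}\,\mathbb E_\gamma p^2 \tag{7}$$

*for every polynomial $p$ of degree at most $K=k(k+1)$.*

*Proof.* Take a prime $q$ with $\log q$ a sufficiently large fixed power of $K\log(2D)$. Map $j\in\{0,\dots,q-1\}$ to the Gaussian quantile at $(j+\frac12)/q$. For uniform $j$, the moments up to order $2K$ are within $q^{-1/2}$ of the Gaussian moments.

Apply this map to the values at $1,\dots,D$ of a uniformly random polynomial of degree less than $2K$ over $\mathbb F_q$. This gives $q^{2K}$ points with $2K$-wise independent coordinates.

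Now consider the Gram matrix under $\mu$ of the orthonormal Hermite polynomials of degree at most $K$. It has at most $(D+1)^K$ rows. Each entry involves at most $2K$ coordinates, so it factors into one-dimensional expectations. It therefore differs from its Gaussian value by at most $e^{K^{O(1)}}q^{-1/2}$. For our choice of $q$, the matrix is within $2^{-k}$ of the identity in operator norm. ∎

**Lemma 9.** *If $\Delta\le1/(8(k+1))$ and $\mu$ satisfies (7), then*

$$\big|\mathbb E_\mu|z_N|^2-\mathbb E_\gamma|z_N|^2\big|\le N^2\,\mathrm{poly}\cdot2^{-k}\big(1+\mathbb E_\gamma|z_N|^2\big).$$

*Proof.* Let $f$ be as in Lemma 7, with Hermite decomposition $f=\sum_lf_l$. We use two standard facts [18]:

$$\mathbb E_\gamma|\nabla^lf|^2\ge l!\sum_{l'\ge l}\|f_{l'}\|_2^2,\qquad \|f_l\|_p\le(p-1)^{l/2}\|f_l\|_2\quad(p\ge2).$$

With Lemma 7, they give

$$\Big\|\sum_{l>k}f_l\Big\|_2\le2^{-k},\qquad \Big\|\sum_{l=1}^kf_l\Big\|_{2k+2}\le\sum_{l=1}^k\big(\sqrt{(2k+1)k}\,\Delta\big)^l\le\frac13 . \tag{8}$$

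Let $p_j$ be the Hermite truncation of $z_j$ at degree $k$. Then $\alpha_i\cdot p_j+\beta_i=\bar u_{ji}+v_{ji}$, where $\bar u_{ji}=\mathbb E_\gamma u_{ji}$ and $\|v_{ji}\|_{2k+2}\le1/3$.

Let $T_{ji}(v)$ be the degree-$k$ Taylor polynomial of $v\mapsto\tanh(\bar u_{ji}+v)$. Since $|\tanh|\le2$ on the strip $|\operatorname{Im}|\le1$, Lagrange's remainder gives

$$|\tanh(\bar u_{ji}+v)-T_{ji}(v)|\le2|v|^{k+1}\qquad\text{for every real }v .$$

Apply (7) to $v_{ji}^{k+1}$. It follows that replacing $\tanh(\bar u_{ji}+v_{ji})$ by $T_{ji}(v_{ji})$ costs at most $2^{-k}$ in both $L^2(\gamma)$ and $L^2(\mu)$.

Consider the residual $p_{j+1}-\Gamma_j(p_j)$. Its $L^2(\gamma)$ norm is at most $2\sqrt d\,2^{-k}$, by (8) and because $\Gamma_j$ is $1$-Lipschitz. Replace each $\tanh$ in it by its Taylor polynomial. This changes the residual by at most $\mathrm{poly}\cdot2^{-k}$ in both norms. The result is a vector of polynomials of degree at most $k^2$, so (7) applies to it. Hence

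$$\|p_{j+1}-\Gamma_j(p_j)\|_{L^2(\mu)}\le\mathrm{poly}\cdot2^{-k}.$$

The maps $\Gamma_j$ are $1$-Lipschitz, so these errors add:

$$\|z_N-p_N\|_{L^2(\mu)}\le N\,\mathrm{poly}\cdot2^{-k}.$$

The same bound holds under $\gamma$ by (8). Applying (7) to the coordinates of $p_N$ finishes the proof. ∎

**Proof of Theorem 1.** We first compute $\mathbb E_\pi|z|^2$, for $\pi\propto e^{-U}$, to any prescribed accuracy $1/\mathrm{poly}$.

Since $I\preceq\nabla^2U\preceq\kappa I$, Theorem 1 of [9] shows that the chain (5) with Gaussian noise satisfies

$$W_2(\mathrm{law}(z_N),\pi)\le(1-t)^NW_2(\delta_0,\pi)+2\kappa\sqrt{td}.$$

The gradient of $\Phi$ is polynomially bounded, and hence so are the fixed-order moments of $\pi$. So some $t=1/\mathrm{poly}$ and $Nt=O(L)$ give the required accuracy.

Take $k=\lceil CL\rceil$ and $\tau=(512R(k+1))^{-2}$, and decrease $t$ if needed so that $t\le\tau$. There are $O(R^2L^3)$ blocks. Replace their laws by independent copies of $\mu$, one block at a time.

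Under every intermediate law, $\mathbb E|z_N|^2\le\mathrm{poly}$, because

$$|z_N|\le\sum_j\big(t\sup|\nabla\Ph|+\sqrt{2t}\,|\xi_j|\big).$$

Average Lemma 9 over the other blocks. The total error is $\mathrm{poly}\cdot2^{-k}$, which is small enough when $C$ is large. The final expectation is an average of $\exp(R^2L^C)$ trajectories, which we enumerate.

Now let $Z(\lambda)=\mathbb E_{z\sim\mathcal N(0,I)}e^{-\Phi(\lambda z)}$, and let $\pi_\lambda$ be the corresponding density. Integration by parts gives

$$(\log Z)'(\lambda)=-\mathbb E_{\pi_\lambda}\big[z\cdot\nabla\Phi(\lambda z)\big]=\frac{\mathbb E_{\pi_\lambda}|z|^2-d}{\lambda}.$$

Differentiating the middle expression shows that $|(\log Z)''|\le\mathrm{poly}$ on $[0,1]$. We know $\log Z(0)=-\Phi(0)$. Each $\pi_\lambda$ satisfies the hypotheses with the same $R$. So a right-endpoint Riemann sum with polynomially many points gives $\log Z(1)$ to within $\varepsilon$. Rounding errors in (5) only add, so polynomially many bits suffice. ∎

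## C Proof for Proposition 3 and Theorem 2

We use three known facts.

**(F1)** A real log-concave variable $Y$ with standard deviation $v$ has density at most $1/v$. Also $\mathbb P(|Y-\mathbb EY|>uv)\le e^{1-u}$ [25, Lemmas 5.5 and 5.7].

**(F2)** There is an absolute constant $C_0\ge1$ such that every log-concave probability density on $\mathbb R^k$ with covariance at least $I/2$ is bounded by $C_0^k$. This is the slicing theorem [23], in its equivalent form for densities [3, 22].

**(F3)** If $X$ has an $a$-strongly log-concave density on $\mathbb R^k$ with mode $x_0$, then
$$\mathbb P\big(\sqrt a\,|X-x_0|>\sqrt k+u\big)\le e^{-u^2/2}.$$

Marginals of log-concave densities are log-concave. Expectations under a piece refer to its normalized density.

### C.1 Conservation of mass

**Lemma 10.** *For a suitable $W=\mathrm{poly}$ and all sufficiently small $h=1/\mathrm{poly}$, every slicing in the algorithm produces total mass*

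$$(1\pm h\,\mathrm{poly})\int_EGf\ \pm\ 2e^{-M^2}|f| .$$

*Each new piece has mass $(1\pm h\,\mathrm{poly})$ times the integral of $Gf$ over its cell. These polynomials do not depend on $h$ or $\eta$.*

*Proof.* On $E$, the potential is a $1/M$-strongly convex quadratic centered at $x_E$, plus a convex $M^2$-Lipschitz function. Its minimizer is therefore within $M^3$ of $x_E$. By (F3), a polynomial window $W$ misses at most a fraction $e^{-M^2}$ of $|f|$.

Each slicing raises $\min_EQ_S$ by at most $MdW^2$, and a path has at most $d+1$ slicings. Thus $|x_E|\le\mathrm{poly}$ for every piece, and for every slice inside its window.

Let $g(y)$ be the integral of $f$ over the slice at $y$. The gradient of $-\log g$ is a conditional mean of partial derivatives of the potential. By (F3) it is polynomially bounded in the window. So $g$ varies by a factor $1\pm h\,\mathrm{poly}$ on each cell. ∎

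Let $H$ be the binary entropy function and $p_s(u)=(1+\tanh(u/s))/2$. Differentiation gives $\partial_s\rho_s(u)=H(p_s(u))$, which is nondecreasing in $s$. The invariant $s_i\ge\theta|Pa_i|$ gives $s_i'-s_i\le\eta|Pa_i|$. Hence in an Advance,

$$0\le G_i\le\eta\,|Pa_i|\,H\big(p_{s_i'}(\ell_i)\big)\le\eta M. \tag{9}$$

Since $f=f'\exp(\sum_iG_i)$, we get

$$f'\Big(1+\sum_iG_i\Big)=(1\pm\eta^2M^4)f .$$

By Lemma 10, every move therefore preserves mass up to relative error $(\eta^2+h+e^{-M^2})\,\mathrm{poly}$. A path has at most $1/\eta+d$ moves. **Choose $\eta$, and then $h$, so that these errors sum to at most $\varepsilon$ along every path.**

**Lemma 11.** *Let $F$ be rounded, and let $r_1=\lceil C_1d^{3/4}L\rceil\le r$ for a large absolute constant $C_1$. The roots have total mass at most $(1+C\varepsilon)Z$. Those with $|S|\le r_1$ have total mass at least $(1-C\varepsilon)Z$.*

*Proof.* Draw $x\sim F/Z$. Put each $j$ in $S$ independently with probability $1-e^{-\sigma x_j^2/2}$. The probability of a given $S$ is $\int G_Sf_S/Z$.

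By (F1), $|x|_\infty\le CL$ with probability at least $1-\varepsilon$. Given such an $x$, the mean of $|S|$ is at most $C\sigma dL^2\le Cd^{3/4}L$. Chernoff's bound gives $\mathbb P(|S|>r_1)\le2\varepsilon$.

Now apply Lemma 10 to (4). Its additive errors total at most $2^{d+1}e^{-M^2}Z\le\varepsilon Z$. ∎

### C.2 Remainders are rare

**Lemma 12.** *Let $Y$ be real and log-concave with standard deviation $v$, and let $0<s\le v/4$. For every $b>0$,*

$$\mathbb E\,H(p_s(Y))\le\frac{32b}{v}\operatorname{Cov}\big(\tanh(Y/s),Y\big)+e^{-b}.$$

*Proof.* The claim is invariant under $Y\mapsto-Y$, so assume that the median $y_0$ is at most $0$. Write $p=p_s$, and let $Y'$ be an independent copy of $Y$. By (F1), $\mathbb P(Y'\le y_0-v/4)\ge1/4$.

For $u\le0$ we have $e^{2u/s}/2\le p(u)\le e^{2u/s}$. So on the event $\{Y\ge y_0,\ Y'\le y_0-v/4\}$,

$$p(Y')\le2e^{-2}p(y_0)\le p(Y)/2 .$$

Restricting to this event, and using that $p$ is increasing, gives

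$$\operatorname{Cov}(p(Y),Y)=\mathbb E\big[(p(Y)-p(Y'))(Y-Y')\mathbf 1_{Y>Y'}\big]\ge\frac v{32}\,\mathbb E\big[p(Y)\mathbf 1_{Y\ge y_0}\big]\ge\frac v{64}\,\mathbb E\,p(Y).$$

Finally, $H(p)\le p\log(e/p)\le bp+e^{-b}$ and $\tanh(Y/s)=2p(Y)-1$. ∎

Call an index $i$ *thin* for a piece $f$ if $Pa_i\ne0$ and the standard deviation of $\ell_i$ under $f$ is less than $2\varrho|Pa_i|$.

**Lemma 13.** *If no index is thin, the remainder pieces of an Advance carry at most a fraction $C\eta dL/\varrho$ of the children's mass.*

*Proof.* By (9), the normalized densities of $f$ and $f'$ are within a factor $2$ of each other. So $\ell_i$ has standard deviation $v_i\ge\varrho|Pa_i|$ under $f'$. If $s_i'>s_i$, then

$$s_i'=\theta'|Pa_i|\le\sigma|Pa_i|\le v_i/4 ,$$

and Lemma 12 applies to $\ell_i$.

Take expectations under $f'$, and let $\bar x$ be its mean. Integration by parts on $E$ gives

$$\dim E=\mathbb E\big[(x-\bar x)\cdot\nabla Q_S(x)\big]+\sum_{i:Pa_i\ne0}\operatorname{Cov}\big(\tanh(\ell_i/s_i'),\ell_i\big).$$

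Every term on the right is nonnegative by convexity. Thus the covariances sum to at most $d$, however large $m$ is. By (9) and Lemma 12 with $b=2L$,

$$\sum_i\mathbb E\,G_i\le\eta\Big(\frac{64Ld}{\varrho}+M^{-2}\sum_i|a_i|\Big)\le\frac{65\,\eta dL}{\varrho}.$$

By Lemma 10, the remainder pieces have total mass at most $2|f'|\sum_i\mathbb EG_i$. ∎

### C.3 A strategy that fixes few directions

Consider the following strategy, which is used only in the analysis. If some index is thin, Pin the least such index. Otherwise, Advance. Continue until $\theta=\sigma$, ignoring the budget $r$. Each Pin lowers the dimension, so this terminates.

**Lemma 14.** *Let $F$ be rounded. The terminal pieces of this strategy with codimension at most $r$ have total mass at least $(1-C\varepsilon)Z$.*

*Proof.* Choose a root with $|S|\le r_1$, with probability proportional to its mass. Then follow the strategy, choosing each child with probability proportional to its mass. By Section C.1, a piece $f$ of this tree is reached with probability $(1\pm C\varepsilon)|f|/Z$. It suffices to show that the final codimension is at most $r$ with probability $1-C\varepsilon$.

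*Remainders.* There are $\sigma/\eta$ Advances. Given the past, each selects a remainder piece with probability at most $C\eta dL/\varrho$, by Lemma 13. The number of remainders is therefore dominated by a binomial variable with mean

$$C\sigma dL/\varrho\le Cd^{3/4}L .$$

For large $C_1$, it exceeds $r_1$ with probability at most $\varepsilon$.

*Typical Pins.* At a Pin, the sliced coordinate has standard deviation less than $2\varrho$. Call a child *typical* if its cell comes within $6\varrho L$ of the mean of that coordinate. There are at most $14\varrho L/h$ typical children. By (F1) and Lemma 10, an atypical child is chosen with probability at most $CM^{-3}$. There are at most $d$ Pins, so all are typical with probability at least $1-\varepsilon$.

*Mass of one piece.* A piece of codimension $k$ has weight at most $h^k$, since all slicing functions $G$ are at most $1$. Also $f\le wF$ on $E$, since $Q_S\ge Q$ and $\rho_s\ge|\cdot|$. The number $Z^{-1}\int_EF$ is a value of a $k$-dimensional marginal density of $F/Z$. That marginal has covariance at least $I/2$. So (F2) gives

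$$|f|\le(C_0h)^kZ. \tag{10}$$

*Number of Pins.* Fix an integer $r_2$. Consider the pieces reached immediately after the $r_2$th Pin, along paths with at most $r_1$ remainders and only typical Pins. The strategy is deterministic, so each such piece is determined by:

1. its root;
2. the clock, index and cell of each remainder;
3. the rank, among the typical children, of the child chosen at each Pin.

The first two items have at most $M^{C_2r_1}$ possibilities, for an absolute constant $C_2$. The third has at most $(14\varrho L/h)^{r_2}$. Each of these pieces has codimension at least $r_2$, and $C_0h\le1$. By (10), their total mass is at most

$$M^{C_2r_1}(14C_0\varrho L)^{r_2}Z=M^{C_2r_1}2^{-r_2}Z .$$

This is at most $\varepsilon Z$ for some $r_2=O(r_1L)$.

Thus, with probability $1-C\varepsilon$, the final codimension is at most $2r_1+r_2$. This is at most $r$ when the constant in $r$ is large enough. ∎

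### C.4 Proof of Proposition 3

*Terminal pieces.* The coordinates in $S$ are constant on $E$, so $Q_S$ has Hessian at least $\sigma I$ there. Change variables on $E$ so that $Q_S=Q_S(x_E)+|z|^2/2$. Factors with $Pa_i=0$ are constant. The mass of a terminal piece is then an explicit constant times

$$\mathbb E_{z\sim\mathcal N(0,I)}\exp\Big(-\sum_{i:Pa_i\ne0}s_i\log\cosh(\alpha_i\cdot z+\beta_i)\Big),\qquad |\alpha_i|\le\frac{|Pa_i|}{\sqrt\sigma\,s_i}\le\sigma^{-3/2}.$$

Here $s_i\le M$. Theorem 1 evaluates the mass to a factor $e^{\pm\varepsilon}$ in time $\exp(\sigma^{-3}L^C)\le\exp(d^{3/4}L^{C'})$.

*Accuracy.* Every move preserves mass up to the errors of Section C.1, and discarding a piece only lowers the sum. Induction from the leaves shows that the output is at most $(1+C\varepsilon)Z$. The maximum over moves is at least the value of the strategy in Lemma 14. So the output is at least $(1-C\varepsilon)Z$.

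*Time.* A recursive call is determined by its root, its clock, and at most $r+1$ later slicings. There are $M^{O(r)}$ roots. Each slicing has polynomially many choices of clock, type, index and cell. So there are $M^{O(r)}=\exp(O(d^{3/4}L^3))$ calls.

*Precision.* Round the data to $O(L)$ bits at the start, which changes $Z$ negligibly. The direction spaces are then orthogonal complements of rational vectors. The test $Pa_i=0$ is exact, and every nonzero $|Pa_i|$ is at least $2^{-\mathrm{poly}}$. Cell weights are products of one-dimensional integrals, computed by quadrature within the error allowance of Section C.1. The recursion only adds nonnegative numbers and takes maxima. Polynomially many bits therefore suffice. ∎

### C.5 Proof of Theorem 2

*Reduction to (3).* Subtract the constants $\varphi_i(0)$. Interpolate each $\varphi_i$ linearly on a grid of polynomial extent and inverse-polynomial spacing, and extend it linearly outside the grid.

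The original and interpolated potentials, including $|z|^2/2$, are $1$-strongly convex. Both have polynomially bounded subgradients at $0$. By (F3), each puts all but a fraction $\varepsilon$ of its mass in a common ball of polynomial radius. For a suitable grid, they differ by at most $\varepsilon$ on that ball. So their integrals agree to a factor $1\pm C\varepsilon$.

A convex piecewise linear function is an affine function plus a nonnegative combination of absolute values. It remains to integrate

$$\exp\big(-|x|^2/2-V(x)\big),\qquad V(x)=c\cdot x+\sum_{i\le m}|\ell_i(x)| ,$$

where $m$ and all coefficients are polynomially bounded.

*Rounding.* For $\lambda\in[0,1]$ and $|\zeta|\le1$, let

$$Z(\lambda,\zeta)=\int\exp\big(-|x|^2/2-\lambda V(x)+\zeta\cdot x\big)\,dx,$$

and let $\pi_{\lambda,\zeta}$ be the corresponding density. By (F3), its moments of each fixed order are polynomially bounded. Hence so is its Fisher information, and the Cramér–Rao inequality bounds its covariance below by $I/\mathrm{poly}$.

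The mean and covariance of $\pi_{\lambda,\zeta}$ are the gradient and Hessian of $\log Z$ in $\zeta$. All derivatives of $\log Z$ of orders one to three are joint cumulants of $x$ and $-V$, so they too are polynomially bounded.

Consequently, there is $\nu=1/\mathrm{poly}$ with the following property. Suppose the mean and covariance of $\pi_{\lambda,0}$ are known to within $\nu$. Then centering and whitening by these estimates makes $\pi_{\lambda',\zeta}$ rounded whenever $|\lambda'-\lambda|\le\nu$ and $|\zeta|\le\nu$. Up to an explicit constant, the transformed integrand has the form (3), with $M$ replaced by a fixed power of $M$.

Proposition 3 now computes $\log Z(\lambda',\zeta)$ to any prescribed inverse-polynomial accuracy. Finite differences at $O(d^2)$ values of $\zeta$ give the mean and covariance of $\pi_{\lambda',0}$ to within $\nu$. The hypothesis is thus restored at $\lambda'$, with no accumulation of error.

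Start at $\lambda=0$, where the density is standard Gaussian. After $\lceil1/\nu\rceil$ steps we reach $\lambda=1$ and compute $\log Z(1,0)$. This uses polynomially many calls to Proposition 3, so the total time is $\exp(d^{3/4}L^C)$. Dividing $\varepsilon$ by an absolute constant completes the proof. ∎
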